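# A Short Proof that Jukes–Cantor Maximum Likelihood is Consistent on Gapped Alignments with Growing Pairwise Overlap

Claude

*Autonomous unpublished manuscript*

*Abstract.*—We give a short proof that maximum likelihood, with gaps treated as missing data, is consistent on correct alignments under the Jukes–Cantor model, when edge lengths are positive and indels are independent of substitutions. The proof rests on one elementary inequality, which bounds the error in each pairwise distance in terms of Pearson's chi-square statistic. Convergence in probability requires only that the number of columns shared by each pair of taxa tends to infinity. Convergence with probability 1 follows if this number outgrows $\log m$ in an $m$-column alignment, or $\log\log m$ when columns are appended to a single alignment. Truszkowski and Goldman (2016) stated convergence with probability 1 without a growth rate. A four-taxon example shows that this statement is false as written, and that the rate $\log\log m$ is sharp. [Chi-square statistic, Hellinger distance, maximum likelihood, missing data, phylogeny.]

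A phylogenetic method is statistically consistent if its estimate approaches the generating tree as the sequences get longer. Maximum likelihood (ML) has long been known to have this property on ungapped alignments. Real alignments contain insertions and deletions (indels), and the resulting gaps are usually treated as missing data.

Warnow (2012) showed that this practice can fail when there are no substitutions. Truszkowski and Goldman (2016) responded with a consistency theorem for trees with positive edge lengths. Their argument uses three lemmas to obtain a uniform likelihood bound for ungapped alignments. It then cuts a gapped alignment into ungapped pieces and combines the bounds for the corresponding subtrees.

Here, we treat the whole alignment at once. A single lemma, proved from $\log x\le x-1$ and the Cauchy–Schwarz inequality, replaces all of these steps, and one of the two original assumptions on the gaps becomes unnecessary. The lemma also settles the mode of convergence. The original assumptions give convergence in probability, but we show that they do not give convergence with probability 1. We prove the latter under a slow growth condition, which holds in the standard indel models.

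## Preliminaries

### *Trees, Alignments, and Substitutions*

We use the setting of Truszkowski and Goldman (2016). Trees have leaf set $N=\{1,\dots,n\}$ and need not be binary. We write $d_T(a,b)$ for the length of the path between leaves $a$ and $b$ in $T$, and
$$D(T_1,T_2)=\max_{a,b}|d_{T_1}(a,b)-d_{T_2}(a,b)|.$$
The true tree $T^*$ has positive, finite edge lengths.

Each of the $m$ columns of an alignment $\mathbb A$ shows a *pattern* $c\in\{A,C,G,T,-\}^n$. Let $m_c$ be the number of columns showing $c$, and let $S_c$ be the set of taxa at which $c$ has a nucleotide. The *site category* $C(S)$ consists of the columns with nucleotides at exactly the taxa in $S$. For distinct taxa $a,b$, let $K_{ab}$ count the columns with nucleotides at both, and put $K=\min_{a\ne b}K_{ab}$.

Let $p_c(T)$ be the probability of the nucleotides of $c$ under the Jukes–Cantor model on $T$ (Jukes and Cantor 1969), summing over the states of the gapped leaves. Every $p_c(T^*)$ is positive. Two leaves at distance $d$ carry different nucleotides with probability
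$$q(d)=\tfrac34\left(1-e^{-4d/3}\right).$$
The alignment is assumed correct, indels are independent of substitutions, and root and inserted nucleotides are drawn independently from equilibrium. Thus, *given the positions of the gaps, the columns are independent, and a column in $C(S_c)$ shows $c$ with probability $p_c(T^*)$.* The gaps themselves may be arbitrarily dependent.

With gaps treated as missing data, the likelihood is
$$\Pr[\mathbb A|T]=\prod_c p_c(T)^{m_c},$$
and $ML(\mathbb A)$ is a tree that maximizes it. Candidate trees may be allowed edges of length $0$ or $\infty$, so that the maximum is attained. Our results hold with or without this convention.

Consistency for ungapped alignments has been proved in several ways. Chang (1996) combined identifiability with a compactness argument in the tradition of Wald (1949), and RoyChoudhury (2014) reviews other attempts. Steel and Székely (2002) and Roch and Sly (2017) gave quantitative bounds. The shortest route is the classical one for multinomial models (Rao 1957; Birch 1964), in which the fitted pattern frequencies are shown to approach the observed ones. That alone is not enough here, since it says nothing about two taxa that share a vanishing fraction of the columns.

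For gapped alignments, McTavish et al. (2015) treated distance methods, and the only earlier argument for ML that we know of is that of Truszkowski and Goldman (2016). Its union bound leaves out one possibility. A wrong tree may lose likelihood on the categories that reveal its error, yet recover the loss by overfitting the others. We control this overfitting with Pearson's statistic.

Discard all patterns whose category is empty. For the remaining patterns, define
$$e_c(T)=|C(S_c)|\,p_c(T),\qquad X^2=\sum_c\frac{\bigl(m_c-e_c(T^*)\bigr)^2}{e_c(T^*)}.$$
Here $e_c(T)$ is the expected count of $c$ when the gaps are held fixed and the nucleotides are generated on $T$. Our proof rests on the following deterministic bound.

**Lemma 1.** *If $\Pr[\mathbb A|T]\ge\Pr[\mathbb A|T^*]$, then for all distinct taxa $a,b$,*
$$K_{ab}\left(\sqrt{q(d_T(a,b))}-\sqrt{q(d_{T^*}(a,b))}\right)^2\le 4X^2 .$$

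We prove the lemma directly after the main theorem.

### *The Indel Process*

Let $\mathbb A^1,\mathbb A^2,\dots$ be alignments generated on $T^*$, where $\mathbb A^m$ has $m$ columns. Truszkowski and Goldman impose two conditions as $m\to\infty$.

**Assumption 1.** With probability 1, $K\to\infty$.

**Assumption 2.** With probability 1, each site category either remains empty or has size tending to infinity.

We need only the first. Convergence with probability 1 also depends on how the alignments for different $m$ are related. We call them *nested* if $\mathbb A^m$ consists of the first $m$ columns of one infinite alignment that follows the model above. Unless nesting is specified, their joint distribution is arbitrary.

## Consistency for Gapped Alignments

The idea is that $X^2$ has bounded mean, whatever the length of the alignment and wherever its gaps lie. By Lemma 1, the error for a pair of taxa must then shrink as their overlap grows.

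**Theorem 1.** *Let $\hat T_m$ be $ML(\mathbb A^m)$, or any other estimate with $\Pr[\mathbb A^m|\hat T_m]\ge\Pr[\mathbb A^m|T^*]$. Under Assumption 1,*
$$D(\hat T_m,T^*)\to0\quad\text{in probability.}$$
*The convergence holds with probability 1 in each of the following cases:*

*(a) $K/\log m\to\infty$ with probability 1;*

*(b) the alignments are nested and $K/\log\log m\to\infty$ with probability 1.*

*Proof.* The function $\sqrt q$ is strictly increasing and there are finitely many pairs of taxa. By Lemma 1, it therefore suffices to show that $X^2/K\to0$ in the required sense.

Given the gaps, $X^2$ is a sum of at most $5^n$ terms $(B-kp)^2/(kp)$, where $k=|C(S_c)|$, the number $p=p_c(T^*)>0$ does not depend on $m$, and $B=m_c$ is binomial with parameters $k$ and $p$. Each term has mean $1-p$, so $\mathrm E[X^2]\le5^n$. Since $K\to\infty$, Markov's inequality gives $X^2/K\to0$ in probability.

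For (a), the inequality of Hoeffding (1963) states that $\Pr[(B-kp)^2\ge kt]\le2e^{-2t}$. With $t=\log m$ this bound is summable, so $X^2=O(\log m)$ with probability 1 by the Borel–Cantelli lemma.

For (b), condition on all gaps of the infinite alignment. Then $B$ counts the successes in the first $k$ trials of a single Bernoulli sequence. The law of the iterated logarithm gives $(B-kp)^2=O(k\log\log(k+2))$ with probability 1. Since $k\le m$, we get $X^2=O(\log\log m)$. ■

Ungapped alignments have $K=m$, so their consistency with probability 1 is a special case of (a). Outside case (b), the proof uses $m$ only as an index. It applies unchanged if $m$ denotes the length of the root sequence.

## A Proof of the Chi-Square Bound

The proof combines two known ideas. Applying $\log x\le x-1$ to the square root of a likelihood ratio is the standard starting point for Hellinger consistency (see van de Geer 1993). Reading off the error of a tree from one pair of leaves is the idea behind Lemma 2 of Truszkowski and Goldman (2016). We apply both to unnormalized counts, which handles all site categories together.

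*Proof of Lemma 1.* Define vectors $u,v,r$, indexed by patterns, by
$$u_c=\sqrt{e_c(T^*)},\qquad v_c=\sqrt{e_c(T)},\qquad r_c=\frac{m_c}{u_c}-u_c .$$
In the Euclidean norm, $\|r\|^2=X^2$. Expected counts sum to the number of columns, so $\|u\|=\|v\|$, and hence $\langle u,v-u\rangle=-\frac12\|v-u\|^2$. Using $\log x\le x-1$, with the convention $0\log0=0$, we obtain
$$
\begin{aligned}
0\le\frac12\log\frac{\Pr[\mathbb A|T]}{\Pr[\mathbb A|T^*]}
&=\sum_c m_c\log\frac{v_c}{u_c}\le\sum_c\frac{m_c}{u_c}(v_c-u_c)\\
&=\langle r+u,\,v-u\rangle\le\|r\|\,\|v-u\|-\frac12\|v-u\|^2 .
\end{aligned}
$$
Therefore $\|v-u\|\le2\|r\|$.

Now let $u'$ and $v'$ keep only the coordinates of those patterns in which $a$ and $b$ carry two different nucleotides. Their squared norms are the expected numbers of mismatches between $a$ and $b$:
$$\|u'\|^2=K_{ab}\,q(d_{T^*}(a,b)),\qquad \|v'\|^2=K_{ab}\,q(d_T(a,b)).$$
By the triangle inequality,
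$$\bigl|\,\|v'\|-\|u'\|\,\bigr|\le\|v'-u'\|\le\|v-u\|\le2\|r\|.$$
Squaring gives the lemma. ■

This completes the proof of consistency. The next section concerns only the hypotheses of Theorem 1.

## The Growth Condition

### *Standard Indel Models Satisfy It*

Suppose first that the alignments are nested and that the gaps form a stationary process along the columns. Then Assumption 1 alone gives convergence with probability 1. Indeed, by Birkhoff's ergodic theorem, $K_{ab}/m$ converges to the conditional probability $\varphi$ that a column is shared by $a$ and $b$, given the shift-invariant events. On the event $\varphi=0$, almost surely no column is shared, which Assumption 1 excludes. So $K$ grows linearly and (b) applies.

Linear growth also holds for the models named by Truszkowski and Goldman: the TKF model (Thorne et al. 1991), the Poisson indel process (Bouchard-Côté and Jordan 2013), and the long indel model (Miklós et al. 2004) with geometric indel lengths. Each satisfies the hypothesis below.

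**Proposition 1.** *Let the root sequence have $m$ sites. Suppose that each run of $k$ consecutive sites is deleted at rate at most $\mu\rho^k$, for constants $\mu<\infty$ and $\rho<1$. Then there is an $\alpha>0$ such that, with probability 1, $K\ge\alpha m$ for all large $m$. In particular, (a) applies.*

*Proof.* Run the process on the edges one after another, parents before children, for a total time $L$. Let $Y_t$ count the root sites that have not been deleted anywhere by time $t$, so that $Y_0=m$ and $K\ge Y_L$. At most $kY_t$ runs of length $k$ contain such a site, and deleting one lowers $Y_t$ by at most $k$.

Choose $\eta>0$ with $\rho e^\eta<1$, and put $\kappa=\mu\sum_kk^2(\rho e^\eta)^k$ and $\theta_t=\eta e^{\kappa(t-L)}\le\eta$. The drift of the bounded process $Z_t=e^{-\theta_tY_t}$ is at most
$$Z_tY_t\Bigl(-\kappa\theta_t+\mu\sum_kk\rho^k(e^{\theta_tk}-1)\Bigr)\le0,$$
because $e^x-1\le xe^x$. Hence $\mathrm E[e^{-\eta Y_L}]\le Z_0=e^{-2\eta\alpha m}$, where $\alpha=e^{-\kappa L}/2$. Markov's inequality gives $\Pr[Y_L<\alpha m]\le e^{-\eta\alpha m}$, and the Borel–Cantelli lemma finishes the proof. ■

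### *It Cannot Be Omitted*

Theorem 2 of Truszkowski and Goldman (2016) asserts convergence with probability 1 under Assumptions 1 and 2 alone. The following example refutes that assertion and shows that the rate in (b) is sharp. It uses the familiar fact that an incomplete set of pairwise distances need not determine a tree (see Dress et al. 2012).

**Proposition 2.** *There are a binary four-taxon tree $T^*$ and a deletion process with finite, site-specific rates, independent of substitutions, with the following properties. The alignments are nested, Assumptions 1 and 2 hold, and $K$ has exact order $\log\log m$. Yet, with probability 1, there are infinitely many $m$ for which no tree with $D(T,T^*)<1/2$ maximizes the likelihood.*

*Proof.* Let $T^*$ have topology $12|34$ and five edges of length 1. The *cross pairs* $13,14,23,24$ are all at distance 3. Put $\beta=q'(4)^2/8$ and $\delta=\beta/20$, and fix a set $J$ of positive integers with $|J\cap[1,k]|\sim\delta\log\log k$.

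Divide the root sites into blocks of four, and assign one site of each block to each cross pair. There are no insertions. A site can be deleted only on the pendant edges of the two taxa outside its pair. In block $i$, this happens at rate 1 if $i\in J$ and at rate $i$ otherwise. Call a nucleotide *extra* if it survives on one of these two edges. All statements below hold with probability 1.

Since $\sum_ie^{-i}<\infty$, only finitely many extra nucleotides lie in blocks outside $J$. So, for large $k$, the first $m=4k$ columns contain $R\le9\delta\log\log k$ extra nucleotides. The possible categories are the four cross pairs, the four triples and $N$, and each has positive limiting frequency within the blocks in $J$. Thus both assumptions hold. Since $|C(N)|\le K\le K_{12}\le R$, the order of $K$ is $\log\log m$.

Let $\ell(T)$ be the log-likelihood after the extra nucleotides are replaced by gaps. Every tree satisfies $\log\Pr[\mathbb A^m|T]\le\ell(T)$. If the pendant edges of $T$ have length at least 1, then each extra nucleotide has conditional probability at least $q(1)/3>e^{-2}$ given any of the other leaves, and so
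$$\log\Pr[\mathbb A^m|T]\ge\ell(T)-2R.\tag{1}$$

Let $f_{ab}$ be the fraction of mismatches between $a$ and $b$ at the $k$ sites assigned to the cross pair $ab$. For large $k$, define
$$t_{ab}=q^{-1}(f_{ab}),\qquad\Delta=t_{13}+t_{24}-t_{14}-t_{23},\qquad\lambda_k=\sqrt{(\log\log k)/k}.$$
The law of the iterated logarithm (Hartman and Wintner 1941) states that the average of $k$ independent, identically distributed variables with mean 0 and variance $\sigma^2$, divided by $\lambda_k$, has upper limit $\sqrt{2\sigma^2}$. It gives $f_{ab}=q(3)+O(\lambda_k)$ and
$$\limsup_{k\to\infty}\frac{f_{13}+f_{24}-f_{14}-f_{23}}{\lambda_k}=\sqrt{8q(3)(1-q(3))}>1 .$$
By Taylor's theorem, $\Delta=(f_{13}+f_{24}-f_{14}-f_{23})/q'(3)+O(\lambda_k^2)$. Since $0<q'(3)<1$, we have $\Delta\ge\lambda_k$ for infinitely many $k$. Take any sufficiently large such $k$.

Let $T'$ have topology $14|23$, an internal edge of length $\Delta/2$, and pendant edges of lengths
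$$x_1=\tfrac32,\qquad x_4=t_{14}-x_1,\qquad x_3=t_{13}-x_1-\tfrac\Delta2,\qquad x_2=t_{23}-x_3 .$$
Then $d_{T'}(a,b)=t_{ab}$ for all four cross pairs. Each $x_i$ is close to $3/2$, so (1) applies to $T'$.

Now let $D(T,T^*)<1/2$. The sum $d_T(1,2)+d_T(3,4)$ is less than 5, while $d_T(1,3)+d_T(2,4)$ and $d_T(1,4)+d_T(2,3)$ both exceed 5. In any tree, the two largest of these three sums are equal. Hence some cross pair has $|d_T(a,b)-t_{ab}|\ge\Delta/4$. Both $d_T(a,b)$ and $t_{ab}$ are less than 4, so $|q(d_T(a,b))-f_{ab}|\ge q'(4)\Delta/4$. Pinsker's inequality,
$$D_{KL}(f\|p)=f\log\frac fp+(1-f)\log\frac{1-f}{1-p}\ge2(f-p)^2,$$
now gives
$$\ell(T')-\ell(T)=k\sum_{\text{cross pairs }ab}D_{KL}\bigl(f_{ab}\,\|\,q(d_T(a,b))\bigr)\ge\beta k\Delta^2\ge\beta\log\log k>2R .$$
By (1), $\log\Pr[\mathbb A^m|T']>\ell(T)\ge\log\Pr[\mathbb A^m|T]$, so $T$ does not maximize the likelihood. ■

## Conclusions

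Under the Jukes–Cantor model with independent indels, consistency of ML on correct alignments follows from one inequality and the variance of a binomial count. The proof needs no prior result for ungapped alignments, no compactness argument, and no analysis of the shape of the likelihood function. Unbounded pairwise overlap gives convergence in probability. Convergence with probability 1 requires a condition on how fast the overlap grows, and the standard indel models meet it easily. The practical conclusion of Truszkowski and Goldman is therefore unaffected.

The bound $\mathrm E[X^2]\le5^n$ counts patterns and makes no use of the tree structure. Roch and Sly (2017) showed that, for ungapped alignments on binary trees with bounded, discretized edge lengths, ML needs only polynomially many sites in $n$. It would be interesting to know whether a polynomial pairwise overlap suffices when the gaps are arbitrary.
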